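# Enforcing the Square-Loss Evaluation Gap: Minimax Regret $n^{-\Theta(\sqrt{1-\gamma})}$ over Finite Model Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

The Regularized Evaluation Gap (REG) program of Shen, Shen and Fox asks for the best policy whose value every data-consistent critic estimates accurately. Its finite-sample guarantee bounds regret, but does not say whether the returned policy satisfies this constraint. We determine the cost of requiring that it does. We work with the square loss, a known behavior policy that meets the constraint with a factor-two margin, and a class of $N$ models containing the true one. If the output may be infeasible, regret decays as $\sqrt{\log N/n}$. If it must be feasible, the minimax regret for discount $\gamma\ge3/4$ is $n^{-\Theta(\sqrt{1-\gamma})}$, already for two models. If the constraint may be exceeded by a factor $K\ge2$, the root-$n$ rate returns, at a cost of $\exp(\Theta(\sqrt H/K))$ samples up to polynomial factors, where $H=1/(1-\gamma)$. Once $H$ exceeds a constant multiple of $\log(NK)$, the sample complexity is also at least linear in $N$.

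## 1. Introduction

Offline reinforcement learning (RL) selects a policy from logged data. Before that policy is deployed, its value must usually be estimated from logs as well. Shen, Shen and Fox (2026) build this need into the objective. Their REG program maximizes return subject to a bound on the *evaluation gap*, the largest error made by any critic with small Bellman loss under the data distribution.

Their Theorem 4.6 bounds the regret of an empirical dual solution, with a statistical term of order $n^{-1/2}$. Like most guarantees in offline RL, it asks that the *comparator* be well covered by the data. The REG program asks this of the *output*. Can a root-$n$ guarantee be strengthened to deliver a feasible policy?

We show that in general it cannot, even when the learner knows the model up to one bit. Our results concern the square loss and finite realizable model classes. Our main contributions:

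1. **Exact feasibility.** For $\gamma\ge3/4$, every learner that returns a feasible policy has worst-case regret $\Omega_\gamma(n^{-2\sqrt{1-\gamma}})$. At $\gamma=0.99$ this is $n^{-1/5}$. The bound uses two models with $O(\log n)$ states, each having a feasible policy that is globally optimal.

2. **Approximate feasibility.** Meeting the constraint within a factor $K$ takes $\Omega(e^{\sqrt H/(7K)})$ samples with two models. With $N$ models it takes a number of samples linear in $N$, provided $H\gtrsim\log(NK)$.

3. **Upper bounds.** One learner matches each of these bounds, up to constants in the exponents and factors polynomial in $H$. The main step shows that REG's optimal weights have $2+\Omega(\sqrt{1-\gamma})$ bounded moments in every MDP.

## 2. Related Works

**Regret under Partial Coverage.** With the square loss, REG constrains a $\chi^2$ divergence between occupancies. It is therefore close to OptiDICE (Lee et al., 2021) and to the primal-dual methods of Zhan et al. (2022) and Rashidinejad et al. (2023). Their guarantees do not bound the divergence of the returned policy's true occupancy. The closest statistical setting is that of Uehara and Sun (2022), who compete with covered policies using $O(\log N)$ samples. We borrow their likelihood confidence set and pessimistic selection rule.

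**Lower Bounds.** Foster et al. (2022), Jia et al. (2024) and Liu et al. (2026) prove hardness under value-function realizability by hiding structure in large state spaces. Our instances have small model classes, so low regret alone is easy to achieve on them. Divergences are known to be hard to estimate without a bound on the likelihood ratio (Han et al., 2020). That does not settle our question, because our learner chooses the policy and can try to avoid large ratios.

**Constrained MDPs.** For a bounded linear cost and a generative model, a strictly feasible policy is enough to obtain exact feasibility at a root-$n$ rate (Vaswani et al., 2022). In our setting the behavior policy is known and strictly feasible, yet that rate is unattainable.

Several of our tools come from elsewhere. Recursive clipping of occupancies appears in Huang et al. (2023). The time-reversed operator on ratios is used by Hallak and Mannor (2017) and van der Laan and Kallus (2026). Logarithmic cutoffs and hole-filling (Widman, 1971) are standard in elliptic regularity theory. The family in Theorem 4.3 is a star in the sense of Hanneke and Yang (2015). We know of no earlier minimax bounds for returning a policy that satisfies an occupancy $\chi^2$ constraint.

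## 3. Preliminaries

We consider finite discounted MDPs with rewards $r\in[0,1]$, initial distribution $d_0$, and horizon $H=1/(1-\gamma)$. Policies are stationary. The behavior policy $\mu$ gives every available action positive probability. For a transition model $M$, let $d^M_\pi$ be the normalized discounted occupancy, and let $J_M(\pi)=\mathbb E_{d^M_\pi}[r]$.

We write $\mathbb E_M$ and $\|\cdot\|_M$ for the expectation and $L^2$ norm under $d^M_\mu$. The *ratio* of $\pi$ is $w^M_\pi=d^M_\pi/d^M_\mu$, set to $\pi/\mu$ on unreachable states. The ratios of all policies form a compact convex set $\mathcal W_M$ that contains the constant $1$. We write $J(w)=\mathbb E[wr]$ and drop $M$ when it is clear.

**The Evaluation Gap.** Let $\Delta_\pi q$ be the Bellman residual of a critic $q$. With the square loss, the REG constraint (Shen et al., 2026, Eqs. 5–6) is

$$\sup\left\{\,|\mathbb E_{d_\pi}[\Delta_\pi q]| \;:\; \mathbb E_{d_\mu}\left[\tfrac12(\Delta_\pi q)^2\right]\le\epsilon_2\right\}\le\epsilon_1. \tag{1}$$

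Every function is the residual of some critic (their Lemma A.1). By Cauchy–Schwarz, the left side of (1) thus equals $\sqrt{2\epsilon_2}\,\|w_\pi\|$, and the constraint becomes

$$\|w_\pi\|^2\le C:=\epsilon_1^2/(2\epsilon_2). \tag{2}$$

**We assume $C\ge4$ throughout**, so $\mu$ satisfies (1) with a factor-two margin. Let $\mathrm{OPT}$ be the largest return subject to (2). For $K\ge1$, a policy is *$K$-feasible* if its gap is at most $K\epsilon_1$, that is, $\|w_\pi\|\le K\sqrt C$. It is a *$(K,\varepsilon)$-solution* if also $J(\pi)\ge\mathrm{OPT}-\varepsilon$.

**The Learning Problem.** The learner knows $r,d_0,\mu,\gamma,C$ and a class of $N$ models that contains the true model $M_*$. It observes $n$ independent transitions from $\nu_{M_*}$, where $\nu_M(s,a,s')=d^M_\mu(s,a)P_M(s'\mid s,a)$. Our lower bounds hold even if it observes $n$ complete trajectories of $\mu$, from which such transitions can be sampled.

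If the output need not be feasible, the pessimism argument of Uehara and Sun (recalled in A.5) gives, with probability $1-\delta$,

$$\mathrm{OPT}-J(\hat\pi)\le 2H\sqrt{3C\log(2N/\delta)/n}. \tag{3}$$

## 4. Offline RL with an Enforced Evaluation Gap

We first describe the instance that makes feasibility hard and state the lower bounds. We then show that the tails of optimal weights cannot be much heavier than in this instance, and use that fact to analyze a learner.

### 4.1. The Challenge of Staying Feasible

A learner that is unsure about a rare state can revert to $\mu$ there. This stops the ratio from growing, but a ratio that is already large may then persist for $H$ steps. The following *ladder* exploits this.

Fix $\gamma\ge3/4$, an integer $k\ge0$, and $\beta\in(0,1/4]$. The states are a root $s_0$, a sink $s_\infty$, rungs $e_0,\dots,e_k$, and pools $p_0,\dots,p_k$. The sink and the pools are absorbing and have one action each. The distribution $d_0$ is uniform on $\{s_0,s_\infty\}$.

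- At the root, *enter* leads to $e_0$ and *leave* leads to the sink. We set $\mu(\text{enter})=\beta$. Entering has reward $1$, and all other rewards are $0$.
- At $e_j$, the policy $\mu$ is uniform on two actions. *Exit* leads to $p_j$. For $j<k$, *climb* leads to $e_{j+1}$ with probability $1/(2\gamma)$ and otherwise to the sink. At $e_k$, *climb* leads to the sink.

The two models differ only in which action label at $e_k$ means *climb*. They have the same $d_\mu$.

For a policy $\pi$, let $x_0=\pi(\text{enter})$ and $x_{j+1}=x_j\,\pi(\text{climb}\mid e_j)$. Then $J(\pi)=x_0/(2H)$ and $d_\pi(e_j)=\gamma2^{-j}x_j/(2H)$. Since $\mu$ has $x_j=\beta2^{-j}$,

$$w_\pi(e_j,\text{climb})=\frac{2^{j+1}x_{j+1}}{\beta},\qquad w_\pi(e_j,\text{exit})=w_\pi(p_j)=\frac{2^{j+1}(x_j-x_{j+1})}{\beta}. \tag{4}$$

A pool has $\gamma H=H-1$ times the occupancy of its exit action. The rungs and pools therefore contribute

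$$\frac{\gamma}{H\beta}\sum_{j=0}^k\left[x_{j+1}^2+H(x_j-x_{j+1})^2\right] \tag{5}$$

to $\|w_\pi\|^2$. The minimizer of (5) for given $x_0$ decays over about $\sqrt H$ rungs, whereas the data reach only about $\log n$ rungs.

### 4.2. Lower Bounds

We call a model class *$(K,\varepsilon,n)$-hard* if every learner given $n$ trajectories returns a $(K,\varepsilon)$-solution with probability below $2/3$ in some model of the class.

**Theorem 4.1** (Exact Feasibility). *For every $\gamma\ge3/4$ and $n\ge1$, some two-model ladder is $(1,\varepsilon,n)$-hard with*

$$\varepsilon=10^{-3}H^{-3/2}\,n^{-2/\sqrt H}.$$

**Theorem 4.2** (Approximate Feasibility). *If $K\ge1$ and $\log n\le\sqrt H/(7K)-3$, some two-model ladder is $(K,\varepsilon,n)$-hard with $\varepsilon=\mathrm{OPT}/2=1/(4H)$.*

In both theorems, $k=\lceil\log_3n\rceil$ and a feasible policy attains the unconstrained optimal return. See A.1 for the proofs. A second obstacle remains even when $K$ is exponentially large.

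**Theorem 4.3** (Class Size). *If $N\ge16$, $K\ge1$ and $64HNK^2\le2^{H/2}$, then for every $n\ge1$ some class of $N$ models is $(K,\varepsilon,n)$-hard with*

$$\varepsilon=\frac1{110H}\min\left\{1,\sqrt{CN/n}\right\}.$$

See A.2 for the proof.

### 4.3. Theoretical Analysis of the Optimal Weights

Fix a model. For $w\in\mathcal W$, define the tail $\tau_w(x)=\mathbb E[(w-x)_+^2]$. The first lemma replaces any ratio by a bounded one. Spreading the cutoff over $L$ logarithmic scales divides its cost by $L$.

**Lemma 4.4** (Logarithmic Cutoff). *For $w\in\mathcal W$, $\Lambda_0\ge1$ and $L>0$, there is $\tilde w\in\mathcal W$ with $\tilde w\le\Lambda_0e^L$ such that $z=(\tilde w-w)_+$ satisfies*

$$\|z\|^2\le\frac{H\,\tau_w(\Lambda_0)}{L^2},\qquad J(w)-J(\tilde w)\le\mathbb E[z]\le\frac{H\,\tau_w(\Lambda_0)}{2L\Lambda_0}.$$

The second lemma concerns the penalized optimum, which is the weight $\omega^*$ in Eq. 9 of Shen et al.

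**Lemma 4.5** (Tail Decay). *Let $\alpha>0$, and let $w$ maximize $J(w)-\frac\alpha2\|w\|^2$ over $\mathcal W$. For all $x\ge\max\{1,1/\alpha\}$,*

$$\tau_w\big(e^{9\sqrt H}x\big)\le\tau_w(x)/4.$$

Thus $\tau_w(x)$ decays as $x^{-\Omega(1/\sqrt H)}$, whatever the number of states. See A.3 for both proofs.

### 4.4. Algorithm

> **Algorithm 1** Feasible Pessimism (inputs $K,\delta$)
> 1. Compute $\ell(M)=\sum_{i=1}^n\log\nu_M(s_i,a_i,s_i')$ for each model.
> 2. Keep $\mathcal V=\{M:\ell(M)\ge\max_{M'}\ell(M')-\log(2N/\delta)\}$.
> 3. Among policies that are $K$-feasible in every $M\in\mathcal V$, return a maximizer $\hat\pi$ of $\min_{M\in\mathcal V}J_M(\pi)$.

The set in step 3 is compact and contains $\mu$. We must show that it also contains a good policy. Write $h(p,p')=\|\sqrt p-\sqrt{p'}\|_2$ for the Hellinger distance.

**Lemma 4.6** (Common Envelope). *Suppose $M_*\in\mathcal V$, $|\mathcal V|\le N$, and $h^2(\nu_M,\nu_{M_*})\le\eta$ for all $M\in\mathcal V$. Let $w\in\mathcal W_{M_*}$ satisfy $w\le W$. Put $\kappa=HW\sqrt{N\eta}$ and $b=\|w\|_{M_*}+10\kappa$. Then a single policy $\pi$ satisfies, for all $M\in\mathcal V$,*

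$$\|w^M_\pi\|_M\le b,\qquad J_M(\pi)\ge J_{M_*}(w)-6\kappa b/W.$$

**Theorem 4.7** (Upper Bounds). *For every $\gamma\in(0,1)$ and every class of $N$ models containing $M_*$, the following hold with probability at least $1-\delta$.*

*(a) For $K=1$, the output $\hat\pi$ is feasible and*

$$\mathrm{OPT}-J(\hat\pi)\le32\left(\frac{CN\log(2N/\delta)}{n}\right)^{1/(32\sqrt H)}.$$

*(b) For $K>1$ and $\varepsilon\in(0,1)$, the output is a $(K,\varepsilon)$-solution provided*

$$n\ge\frac{10^4H^4\,CN\log(2N/\delta)}{\min\{1,K-1\}^2\,\varepsilon^2}\;\exp\left(\frac{4\sqrt H}{K-1}\right).$$

See A.4 and A.5 for the proofs.

**The Role of $\gamma$.** Fix $C$, $N\ge2$ and $\gamma\ge3/4$. Theorems 4.1 and 4.7(a) place the minimax exponent for exact feasibility between $\sqrt{1-\gamma}/32$ and $2\sqrt{1-\gamma}$. In (3), the discount affects only the prefactor.

**The Role of $K$.** Take two models, constant $C$, and $\varepsilon=1/(4H)$. By Theorems 4.2 and 4.7(b), a number of samples polynomial in $H$ suffices if and only if $K=\Omega(\sqrt H/\log H)$.

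**The Role of $N$.** For $K\ge1+\sqrt H$ in the range of Theorem 4.3, and $\varepsilon\le1/(110H)$, the sample complexity is $CN/\varepsilon^2$ up to factors polynomial in $H$. Feasibility replaces the $\log N$ in (3) by $N$.

## 5. Conclusion

Matching the value of the square-loss REG program is statistically much easier than solving it. Over finite model classes, exact feasibility changes the regret exponent from $1/2$ to $\Theta(\sqrt{1-\gamma})$.

These results do not contradict Theorem 4.6 of Shen et al., which concerns regret and assumes a bounded dual value function. Our lower bounds use critics with large residuals on rare states, as (1) permits. A uniform cap on residuals would define a different problem. Algorithm 1 is not claimed to be computationally efficient. The constant in the exponent and the rates for other losses remain open.

## A. Proofs

### A.1. Proofs of Theorems 4.1 and 4.2

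Take $k=\lceil\log_3n\rceil\le\log n+1$. A trajectory reaches $e_k$ with probability $\frac\beta2(4\gamma)^{-k}\le1/(8n)$, so the two data distributions are within total variation $1/8$. If no policy is a $(K,\varepsilon)$-solution in both models, the two success probabilities sum to at most $9/8$, and one is below $2/3$. It therefore suffices to rule out a common solution.

Since $d_\mu(s_\infty)\ge1/2$, the sink has ratio at most $2$ and contributes at most $2$ to $\|w_\pi\|^2$.

**Proof of Theorem 4.1.**

*Step 1: a slowly decaying profile.* Define $\vartheta>0$ by $2(\cosh\vartheta-1)=1/H$, so that $\vartheta\le H^{-1/2}\le1/2$. Let

$$c_j=\frac{\cosh((k+\frac32-j)\vartheta)}{\cosh((k+\frac32)\vartheta)},\qquad 0\le j\le k+2.$$

Then $c_0=1$ and $c_{k+2}=c_{k+1}$. For $0\le j\le k$,

$$e^{-\vartheta}c_j\le c_{j+1}\le c_j,\qquad H(c_j-2c_{j+1}+c_{j+2})=c_{j+1}. \tag{6}$$

Let $v$ be the function (4) with $x_j=c_j$ on the rungs and pools, and zero elsewhere. Put $m_v=\mathbb E[v]$. The root, rungs and pools have total occupancy at most $1/2$ under any policy, so $\frac1{2H}+m_v\le\frac12$. Hence

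$$t:=\frac{1-\frac1{2H}-m_v}{1-\frac1{2H}-\beta m_v}\in(0,1].$$

Let $w^*$ be the ratio of the policy with $x_j=t\beta2^{-j}+(1-t\beta)c_j$. This policy always enters, so it is globally optimal. On the rungs and pools, $w^*=t+(1-t\beta)v$. The choice of $t$ and the identity $\mathbb E[w^*]=1$ give $w^*(s_\infty)=t$.

*Step 2: a potential.* Set $\psi(s_0)=\psi(s_\infty)=0$ and

$$\psi(e_j)=\psi(p_j)=(1-t\beta)\,H\,2^{j+1}(c_j-c_{j+1})/\beta.$$

We claim that $w^*=t+\psi-\gamma P\psi$ at every pair outside the root. At the sink this is immediate. At pools and exits it follows from $(1-\gamma)H=1$. At climbing actions it follows from (6), using $c_{k+2}=c_{k+1}$ when $j=k$.

By the Bellman flow equations, $\mathbb E[w(t+\psi-\gamma P\psi)]$ is the same for all $w\in\mathcal W$. Let $w$ be any ratio, and put $R=J(w^*)-J(w)$. Relative to $w^*$, it moves occupancy $R$ from *enter* to *leave*. Therefore

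$$\mathbb E[w^*(w-w^*)]=\mathbb E[(w^*-t-\psi+\gamma P\psi)(w-w^*)]=-AR,$$

where $A=1/\beta+\gamma\psi(e_0)$. Since $1-c_1\le\vartheta$, we have $A\le3\sqrt H/\beta$. Expanding the square gives

$$\|w\|^2-\|w^*\|^2=\|w-w^*\|^2-2AR. \tag{7}$$

*Step 3: choosing $\beta$.* By (7), $w^*$ has the least norm among policies that always enter. At $\beta=1/4$, the policy that enters and then follows $\mu$ has all ratios at most $4$. So $\|w^*\|^2\le4\le C$ there. Also, $\|w^*\|^2$ is continuous in $\beta$ and at least $1/(2H\beta)$. We may thus choose $\beta\in(0,1/4]$ with $\|w^*\|^2=C$. By symmetry, the same $\beta$ works in both models. Every feasible $w$ then satisfies

$$R\ge\frac{\beta}{6\sqrt H}\|w-w^*\|^2. \tag{8}$$

*Step 4: comparing the models.* Fix an action label at $e_k$. A given policy has the same ratio at this pair in both models. By (6), $c_k-c_{k+1}=c_{k+1}/H$. The values of $w^*$ at this pair in the two models therefore differ by $(1-t\beta)\gamma2^{k+1}c_{k+1}/\beta$, where $1-t\beta\ge3/4$.

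The pair has $d_\mu$-mass $\gamma\beta4^{-k}/(4H)$. So in at least one model,

$$\|w-w^*\|^2\ge\frac{\gamma\beta4^{-k}}{4H}\left(\frac38\cdot\frac{\gamma2^{k+1}c_{k+1}}{\beta}\right)^2=\frac{9\gamma^3c_{k+1}^2}{64H\beta}.$$

Finally, $c_{k+1}^2\ge e^{-2(k+1)\vartheta}\ge e^{-2}n^{-2/\sqrt H}$. If the policy is feasible in that model, (8) gives

$$R\ge\frac{9}{384}\left(\frac34\right)^3e^{-2}H^{-3/2}n^{-2/\sqrt H}>\varepsilon.\qquad\square$$

**Proof of Theorem 4.2.** The hypothesis gives $k+2\le\sqrt H/(7K)$ and $\gamma\ge3/4$. Take $\beta=2(k+2)/(HC)\le1/4$. By (5), the policy that always enters and climbs has

$$\|w\|^2\le2+\frac{1}{2H\beta}+\frac{k+1}{H\beta}\le2+\frac C2\le C.$$

Hence $\mathrm{OPT}=1/(2H)$, and any $(K,\varepsilon)$-solution has $x_0\ge1/2$.

In one of the two models, such a policy has $x_{k+1}\le x_k/2\le x_0/2$. There $\sum_{j=0}^k(x_j-x_{j+1})\ge1/4$. By (5) and Cauchy–Schwarz,

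$$\|w\|^2\ge\frac{\gamma}{16\beta(k+1)}=\frac{\gamma HC}{32(k+1)(k+2)}>\frac{HC}{49(k+2)^2}\ge K^2C.$$

So the policy is not $K$-feasible in that model. $\square$

### A.2. Proof of Theorem 4.3

Set $T=\lfloor H/2\rfloor$, $\lambda=\min\{1/2,\sqrt{CN/(40n)}\}$, and $\beta=4\lambda/C\le1/2$. Then $\gamma^T\ge1/2$ and $2^T>32HNK^2$.

*Construction.* The process starts at a root with probability $\lambda$, and otherwise at an absorbing sink. At the root, *leave* leads to the sink. *Enter*, which $\mu$ takes with probability $\beta$, leads to the first state of one of $N$ corridors, chosen uniformly.

Each corridor has $T$ states. Each of these has actions $1$ and $2$, on which $\mu$ is uniform. In a reference model $M_0$, both actions lead to the next state, and the last state leads to the sink. Model $M_i$ differs from $M_0$ only in that action $2$ in corridor $i$ leads to the sink. The class is $\{M_1,\dots,M_N\}$. The reward is $0$ for *leave* and for action $2$, and $1$ everywhere else.

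*A feasible comparator.* In $M_i$, consider the policy that enters, plays action $2$ in corridor $i$, and plays action $1$ in the other corridors. Its squared norm is at most

$$2+\frac{\lambda(1+2T)}{H\beta}\le2+\frac C2\le C.$$

Therefore $\mathrm{OPT}\ge1-\lambda/(HN)$.

*What a solution reveals.* For a policy $\pi$, let $y_j$ be $\pi(\text{enter})$ times the product of its probabilities of action $1$ along corridor $j$. Let $S=\{j:y_j<1/2\}$. Suppose $\pi$ is a $(K,\varepsilon)$-solution in $M_i$.

First, $i\in S$. Otherwise action $1$ at the last state of corridor $i$ contributes

$$\frac{\lambda\gamma^T2^Ty_i^2}{HN\beta}\ge\frac{C\,2^T}{32HN}>K^2C$$

to the squared norm.

Second, $|S|\le N/2$. Counting only the first zero-reward action of a trajectory gives

$$1-J(\pi)\ge\frac{\lambda\gamma^T}{HN}\sum_j(1-y_j).$$

If $|S|>N/2$, this exceeds $\lambda/(8H)$, and the regret exceeds $\lambda/(16H)>\varepsilon$.

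*Averaging.* The data distributions of $M_0$ and $M_i$ are within total variation $n\lambda\beta/N\le1/10$. Apply the definition of $S$ to the learner's output. Its average success probability is at most

$$\frac1{10}+\frac1N\sum_{i=1}^N\Pr_{M_0}\big(i\in S,\ |S|\le N/2\big)\le\frac1{10}+\frac12<\frac23.\qquad\square$$

### A.3. Proofs of Lemmas 4.4 and 4.5

**The reversed flow equation.** Introduce a symbol $\bot$ and define the joint distribution

$$\Gamma_M(\bot,s')=(1-\gamma)d_0(s'),\qquad\Gamma_M((s,a),s')=\gamma\nu_M(s,a,s').$$

Its second marginal is $d^M_\mu(s')$. Let $R_M(\cdot\mid s')$ be the conditional distribution of the first coordinate, taken to be the point mass at $\bot$ if $s'$ is unreachable. For a function $g(s,a)$, extended by $g(\bot)=1$, define

$$\mathcal B_Mg(s')=\mathbb E_{R_M(\cdot\mid s')}[g],\qquad\bar g(s)=\sum_a\mu(a\mid s)g(s,a).$$

The flow equations say that $\mathcal W_M=\{w\ge0:\bar w=\mathcal B_Mw\}$. We use two facts.

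**(F1)** The operator $\mathcal B_M$ is monotone and preserves the range $[0,\Lambda]$ for any $\Lambda\ge1$. Also $\mathbb E_M[(\mathcal B_Mg-\mathcal B_Mg')_+]\le\gamma\,\mathbb E_M[(g-g')_+]$, by Jensen's inequality.

**(F2)** Suppose $g\ge0$ and $\bar g\ge\mathcal B_Mg$. Let $\pi=\mu g/\bar g$, with $\pi=\mu$ where $\bar g=0$. Then $d^M_\pi\le g\,d^M_\mu$. Indeed, the state measure $x=\bar g\,d^M_\mu$ satisfies $x\ge(1-\gamma)d_0+\gamma P_\pi^\top x$. Iterating gives $x(s)\ge d^M_\pi(s)$, and we multiply by $\pi(a\mid s)$.

We also need an interpolation. Let $y(s,a)$ and $u(s)$ take values in $[0,\Lambda]$. Consider the polygonal path from the zero vector through $y(s,\cdot)$ to the constant vector $\Lambda$. Let $I_{y,\Lambda}(u)(s,\cdot)$ be the unique point on this path with $\mu$-mean $u(s)$. It is continuous and nondecreasing in $u(s)$. It lies below $y(s,\cdot)$ when $u(s)\le\bar y(s)$, and above it otherwise.

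**Proof of Lemma 4.4.** We first clip at a single level $\Lambda\ge1$. Let $y=\min\{w,\Lambda\}$ and $F(\Lambda)=\mathbb E[(w-\Lambda)_+]$. Iterate $u\mapsto\mathcal BI_{y,\Lambda}(u)$ from $u=0$. The iterates increase to a fixed point $u$. Hence $w_\Lambda:=I_{y,\Lambda}(u)$ belongs to $\mathcal W$ and is at most $\Lambda$. As a limit of measurable functions, it is measurable in $\Lambda$.

Let $D=\mathbb E[(w-w_\Lambda)_+]$. Since $\bar y\le\mathcal Bw$ and $u=\mathcal Bw_\Lambda$, fact (F1) gives

$$D\le F(\Lambda)+\mathbb E[(y-w_\Lambda)_+]=F(\Lambda)+\mathbb E[(\bar y-u)_+]\le F(\Lambda)+\gamma D.$$

Both $w$ and $w_\Lambda$ have mean one. So $z_\Lambda=(w_\Lambda-w)_+$ satisfies

$$z_\Lambda\le\Lambda,\qquad\mathbb E[z_\Lambda]=D\le HF(\Lambda).$$

Now average over levels:

$$\tilde w=\frac1L\int_{\Lambda_0}^{\Lambda_0e^L}w_\Lambda\,\frac{d\Lambda}{\Lambda}\in\mathcal W.$$

Then $z$ is at most the same average of the $z_\Lambda$. Since $\int_{\Lambda_0}^\infty F=\tau_w(\Lambda_0)/2$, we obtain $\mathbb E[z]\le H\tau_w(\Lambda_0)/(2L\Lambda_0)$. Also $J(w)-J(\tilde w)\le\mathbb E[(w-\tilde w)_+]=\mathbb E[z]$.

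For $\Lambda\le\Lambda'$ we have $\mathbb E[z_\Lambda z_{\Lambda'}]\le\Lambda HF(\Lambda')$. Therefore

$$\|z\|^2\le\frac2{L^2}\int_{\Lambda_0}^\infty\int_0^{\Lambda'}\Lambda HF(\Lambda')\,\frac{d\Lambda}{\Lambda}\frac{d\Lambda'}{\Lambda'}=\frac{H\tau_w(\Lambda_0)}{L^2}.\qquad\square$$

**Proof of Lemma 4.5.** Apply Lemma 4.4 with $\Lambda_0=Hx$ and $L=8\sqrt H$. Put $W=\Lambda_0e^L$. Since $\log H\le\sqrt H$, we have $W\le e^{9\sqrt H}x$.

First-order optimality of $w$ gives

$$\alpha\,\mathbb E[w(w-\tilde w)]\le J(w)-J(\tilde w)\le\mathbb E[z].$$

We have $w-\tilde w\ge(w-W)_+-z$ and $1/\alpha\le x$. Hence

$$\tau_w(W)\le\mathbb E[w(w-W)_+]\le\mathbb E[wz]+x\,\mathbb E[z]\le\mathbb E[(w-x)_+z]+2x\,\mathbb E[z].$$

By Cauchy–Schwarz, Lemma 4.4, and $\tau_w(\Lambda_0)\le\tau_w(x)$, the right side is at most $(\sqrt H+1)\tau_w(x)/L\le\tau_w(x)/4$. $\square$

### A.4. Proof of Lemma 4.6

Unsubscripted quantities refer to $M_*$.

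*Two Hellinger inequalities.* Write $p'-p=(\sqrt{p'}-\sqrt p)\big(2\sqrt p+(\sqrt{p'}-\sqrt p)\big)$. For $0\le\phi\le W$, Cauchy–Schwarz gives

$$\mathbb E_{p'}[\phi]-\mathbb E_p[\phi]\le2h(p,p')\sqrt{\mathbb E_p[\phi^2]}+Wh^2(p,p'). \tag{9}$$

Next, let $h_M(s')$ be the distance between $R_M(\cdot\mid s')$ and $R_{M_*}(\cdot\mid s')$. By the triangle inequality and data processing,

$$\sqrt{\mathbb E[h_M^2]}\le h(d_\mu,d^M_\mu)+h(\Gamma_M,\Gamma_{M_*})\le2\sqrt\eta. \tag{10}$$

Consequently $\mathbb E[\max_{M\in\mathcal V}h_M^2]\le4N\eta$.

*The envelope.* Iterate $u\mapsto\max_{M\in\mathcal V}\mathcal B_MI_{w,W}(u)$ from $u=\bar w$. The iterates increase because $M_*\in\mathcal V$, and they are bounded by $W\ge1$. Let $u$ be their limit and $g=I_{w,W}(u)$. Then

$$w\le g\le W,\qquad\bar g=\max_{M\in\mathcal V}\mathcal B_Mg.$$

By (F2), one policy $\pi$ has $d^M_\pi\le g\,d^M_\mu$ for every $M\in\mathcal V$.

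*Its excess mass.* Let $m=\mathbb E[g-w]$. Since $\bar w=\mathcal Bw$, we have $m=\mathbb E[\bar g-\mathcal Bg]+\gamma m$. Since $\|g\|\ge1$, we also have $\mathbb E[\mathcal B(g^2)]=1-\gamma+\gamma\|g\|^2\le\|g\|^2$. Apply (9) at each state, followed by Cauchy–Schwarz:

$$m\le H\left(4\sqrt{N\eta}\,\|g\|+4WN\eta\right)\le\frac{4\kappa\|g\|+4\kappa^2}{W}.$$

*Its norm.* We have $\|g\|^2-\|w\|^2\le2Wm\le8\kappa\|g\|+8\kappa^2$. This rearranges to $(\|g\|-4\kappa)^2\le\|w\|^2+24\kappa^2$, so $\|g\|\le\|w\|+9\kappa$. For $M\in\mathcal V$, the triangle inequality in $\ell^2$ then gives

$$\|w^M_\pi\|_M\le\|g\|_M\le\|g\|+W\sqrt\eta\le b.$$

*Its return.* Apply (9) to $\phi=g(1-r)$:

$$1-J_M(\pi)\le\mathbb E_M[g(1-r)]\le1-J(w)+m+2\sqrt\eta\,\|g\|+W\eta.$$

The last three terms total at most $(6\kappa\|g\|+5\kappa^2)/W\le6\kappa b/W$. $\square$

### A.5. Proof of Theorem 4.7

*The confidence set.* Let $\Xi_M=e^{\ell(M)-\ell(M_*)}$. Its mean is at most $1$, and the mean of $\sqrt{\Xi_M}$ is at most $e^{-nh^2(\nu_M,\nu_{M_*})/2}$. By Markov's inequality and a union bound, with probability $1-\delta$ all models satisfy

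$$\Xi_M\le\frac{2N}\delta,\qquad\sqrt{\Xi_M}\le\frac{2N}\delta e^{-nh^2(\nu_M,\nu_{M_*})/2}.$$

The first inequality puts $M_*$ in $\mathcal V$. Members of $\mathcal V$ have $\Xi_M\ge\delta/(2N)$, so the second gives

$$h^2(\nu_M,\nu_{M_*})\le\eta:=3\log(2N/\delta)/n\qquad\text{for all }M\in\mathcal V.$$

On this event, $\hat\pi$ is $K$-feasible and $J(\hat\pi)\ge\min_{M\in\mathcal V}J_M(\hat\pi)$. It remains to exhibit a policy that, in every $M\in\mathcal V$, is $K$-feasible and has return at least $\mathrm{OPT}-\varepsilon$. Here $\mathrm{OPT}$ is that of $M_*$.

*Part (a).* Let $\varepsilon$ be the claimed bound. We may assume $\varepsilon<1$.

Let $w$ maximize $J(w)-\frac{\varepsilon}{4C}\|w\|^2$ over $\mathcal W$ subject to $\|w\|^2\le C$. Then $J(w)\ge\mathrm{OPT}-\varepsilon/4$. The constant ratio $1$ is strictly feasible. By Lagrange duality, $w$ maximizes $J-\frac\alpha2\|\cdot\|^2$ over all of $\mathcal W$ for some $\alpha\ge\varepsilon/(2C)$.

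Put $j=\lceil\log_2(16/\varepsilon)\rceil$ and $\Lambda_0=(2C/\varepsilon)e^{9j\sqrt H}$. Applying Lemma 4.5 $j$ times gives $\tau_w(\Lambda_0)\le C(\varepsilon/16)^2$. Lemma 4.4 with $L=\sqrt H$ then yields $\tilde w\le W:=\Lambda_0e^{\sqrt H}$ with

$$\|\tilde w\|\le(1+\varepsilon/16)\sqrt C,\qquad J(\tilde w)\ge J(w)-\varepsilon/4.$$

Let $w'=(1-\varepsilon/4)\tilde w+\varepsilon/4\in\mathcal W$. Since $1\le\sqrt C/2$,

$$w'\le W,\qquad\|w'\|\le(1-\varepsilon/16)\sqrt C,\qquad J(w')\ge\mathrm{OPT}-3\varepsilon/4.$$

Apply Lemma 4.6 to $w'$. If $\kappa\le\varepsilon\sqrt C/160$, then $b\le\sqrt C$ and $6\kappa b/W\le\varepsilon/4$, as required.

By the definition of $\varepsilon$, we have $n=CN\log(2N/\delta)(32/\varepsilon)^{32\sqrt H}$. The condition on $\kappa$ is therefore

$$307200\,\varepsilon^{-4}\cdot H^2e^{2\sqrt H}\cdot e^{18j\sqrt H}\le(32/\varepsilon)^{32\sqrt H}.$$

The three factors on the left are at most $(32/\varepsilon)^4$, $32^{2\sqrt H}$ and $(32/\varepsilon)^{26\sqrt H}$, respectively. So the condition holds.

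*Part (b).* Let $w$ attain $\mathrm{OPT}$. Apply Lemma 4.4 with $\Lambda_0=HC/\varepsilon$ and $L=1+2\sqrt H/(K-1)$. This gives $\tilde w\le W:=\Lambda_0e^L$ with

$$J(\tilde w)\ge\mathrm{OPT}-\varepsilon/2,\qquad\|\tilde w\|\le\sqrt C\left(1+\min\left\{\tfrac{K-1}2,\sqrt H\right\}\right).$$

Since $1200e^2\le10^4$, the assumed sample size gives $\kappa\le\min\{1,K-1\}\sqrt C/20$. Lemma 4.6 applied to $\tilde w$ therefore has both $b\le K\sqrt C$ and $b\le\frac52\sqrt{HC}$. The additional loss is $6\kappa b/W\le\frac34\varepsilon e^{-L}\le\varepsilon/2$. $\square$

**The baseline (3).** Remove the feasibility requirement from step 3, and let $\pi$ attain $\mathrm{OPT}$. The argument for (10), applied to forward transitions, gives $\mathbb E[h^2(P_M,P_{M_*})]\le4\eta$ for $M\in\mathcal V$. The simulation lemma, the inequality $\mathrm{TV}\le h$, and Cauchy–Schwarz give

$$J_{M_*}(\pi)-J_M(\pi)\le H\,\mathbb E[w_\pi\,\mathrm{TV}(P_M,P_{M_*})]\le2H\sqrt{C\eta}.$$

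Pessimistic selection then yields (3).
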